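# Labeling Noisy Binary MRFs: The Limits of Roof Duality and Probing

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Roof duality and probing determine part of the global minimum of a binary pairwise MRF. We ask how large a part any polynomial-time method can determine when the energy is arbitrary but its unary terms carry i.i.d. noise $\xi$ of bounded density. Let the noise be symmetric and unimodal with finite mean, and let the pairwise strength at each node total at most $D$. We show that the best worst-case fraction of undetermined nodes is the largest root of $\delta=\Pr(|\xi|\le D\delta)$, except possibly at one critical value of $D$. A nested form of probing approaches this rate on every graph, and nothing does better unless NP $\subseteq$ BPP. On graphs of bounded degree the critical value is a sharp threshold for exact minimization.*

*We also prove two results about roof duality itself. For sufficiently wide uniform noise we find the exact distribution of the unlabeled set. For any bounded noise density, we show that the labeling rate of roof duality is asymptotically optimal when there are no short frustrated cycles, again unless NP $\subseteq$ BPP. This holds in every class of bounded strength that is closed under double covers and disjoint unions, if arbitrarily weak perturbations are allowed. The hardness results assume that the noise can be sampled efficiently.*

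## 1. Introduction

Minimizing a non-submodular binary energy is NP-hard, yet many labels of the optimum can often be certified quickly. The basic tool is roof duality [10], computed by the QPBO algorithm. Probing [5] certifies more labels by fixing a node in both ways and comparing the outcomes.

Rother *et al.* [19] made probing practical. They found experimentally that the number of labeled nodes depends on the frustrated cycles, the connectivity and the strength of the unary terms. Their plots of labeled nodes against unary strength rise when QPBO is replaced by probing. This suggests two questions: what law lies behind such curves, and how much further can better algorithms raise them?

**Noisy binary MRFs** With labels $x_p\in\{-1,+1\}$, a pairwise energy on a graph $(\mathcal V,\mathcal E)$ with $n$ nodes is, up to a constant,

$$E(\mathbf x)=-\sum_{(p,q)\in\mathcal E}J_{pq}x_px_q-\sum_{p\in\mathcal V}h_px_p .\tag{1}$$

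An edge is submodular if $J_{pq}>0$. A cycle is *frustrated* if it has an odd number of edges with $J_{pq}<0$. We take $h_p=\mu_p+\xi_p$, where an adversary chooses the graph, $J$ and $\mu$, and the $\xi_p$ are i.i.d. noise. This is a smoothed model in the sense of [3]. The *coupling* is $\max_p\sum_q|J_{pq}|$.

**Our contributions** First, we find the optimal curve for bell-shaped noise (Sec. 2.1) and coupling at most $D$. Let $\delta(D)$ be the largest root of

$$\delta=\Pr(|\xi|\le D\delta).\tag{2}$$

Nested probing of constant depth leaves at most a fraction $\delta(D)+\varepsilon$ of the nodes unlabeled in expectation, on every graph (theorem 3). Unless NP $\subseteq$ BPP, no polynomial algorithm achieves $\delta(D)-\varepsilon$, even without certifying its labels (theorem 7). The one possible exception is the critical value $D_c$ beyond which $\delta$ is positive. At bounded degree, exact minimization is polynomial with high probability below $D_c$ and hard above it.

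Second, we show when roof duality is already optimal. Take any class of bounded coupling that is closed under double covers and disjoint unions, and allow arbitrarily weak perturbations. As the shortest frustrated cycle grows, the worst-case rate of QPBO becomes the best possible (theorem 8). In this sense, every improvement on roof duality must come from short frustrated cycles.

Third, we bound the probability that QPBO leaves a node unlabeled by a sum over walks that end in a frustrated cycle. For sufficiently wide uniform noise we obtain the exact law of the unlabeled set (theorem 1).

**Related work** Shekhovtsov [21] studies the largest persistency that the standard LP relaxation can verify. Our lower bounds apply to all polynomial algorithms. Lang *et al.* [15, 16] prove recovery guarantees for LP relaxations under stability assumptions, including noisy versions of stable instances. We assume no stability.

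The closest work is that of Gamarnik, Goldberg and Weber [9]. They apply the recursion of Weitz [24] to random objectives on bounded-degree graphs and give sufficient conditions for near-optimal solutions. They also prove hardness for randomly weighted independent sets at large degree, with a gap between the two regimes. Helmuth *et al.* [11] use the recursion for partition functions with strong random fields. Our nested probing is this recursion evaluated on intervals. The new parts are the rate (2), which remains valid where correlations do not decay, and the matching lower bound.

Deriving hardness from two coexisting phases is an idea from approximate counting [22, 23]. Equation (2) is the zero-temperature mean-field equation of the random-field Ising model [20].

## 2. Noisy Binary MRFs: Roof duality

### 2.1. The Model

**Templates and noise** A *template* is a simple graph with nonzero rational $J_{pq}$ and rational $\mu_p$. The noise law is fixed, and its density has essential supremum $\varphi<\infty$. The global minimum $\mathbf x^*$ is then almost surely unique.

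We call the noise *bell-shaped* if it has finite mean and its density is even and non-increasing on $[0,\infty)$. In this case $\psi(s)=\Pr(|\xi|\le s)$ is concave, with slope $2\varphi$ at zero. Put $D_c=1/(2\varphi)$. Then $\delta(D)=0$ for $D<D_c$ and $\delta(D)>0$ for $D>D_c$.

**Loss** An algorithm outputs $\mathbf y\in\{-1,0,1\}^{\mathcal V}$, where $0$ means unlabeled. Its *loss* on a template is

$$\frac1n\,\mathbb E\sum_p|y_p-x_p^*| .$$

An unlabeled node costs 1 and a wrong label costs 2, so a blind guess is worth as much as no label. For a method whose labels are always correct, the loss is the expected fraction of unlabeled nodes.

**Computation** Upper bounds count arithmetic operations. Lower bounds apply to randomized algorithms that read binary digits of $\mathbf h$ on demand. For these we always assume that the digits of the noise can be sampled in polynomial time.

### 2.2. Properties of QPBO

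Orient the edges arbitrarily. For $e=(p,q)$ put $\sigma_e=\operatorname{sign}J_e$ and $(A\mathbf x)_e=x_p-\sigma_ex_q$. The roof duality relaxation minimizes

$$R(\mathbf x)=\sum_e|J_e|\,|(A\mathbf x)_e|-\mathbf h\cdot\mathbf x,\qquad\mathbf x\in[-1,1]^{\mathcal V}.$$

On labelings, $R$ equals $E$ plus a constant. By QPBO we mean the strongly persistent solution. It labels $p$ when all minimizers of $R$ give $p$ the same value in $\{-1,1\}$, and that value is then $x_p^*$ [4, 10].

**Margins** Among the reparameterized unary terms

$$\mathbf u=\mathbf h-A^{\mathsf T}\mathbf f,\qquad|f_e|\le|J_e|,\tag{3}$$

let $\mathbf u$ be the one of least Euclidean norm. We call $u_p$ the *margin* of $p$. Flipping a node changes only the sign of its margin. For submodular energies, $\mathbf u$ is the total variation denoising of $\mathbf h$, whose level sets are known to be minimum cuts [6, 12]. Appendix A proves the following properties.

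[$\mathcal M1$] *QPBO labels $p$ if and only if $u_p\ne0$. The label is $\operatorname{sign}u_p$.*

[$\mathcal M2$] *Suppose all $J_e>0$. Adding $t$ to every $h_p$ adds $t$ to every $u_p$. Every labeling satisfies*

$$E(\mathbf x)-\min E\ge\sum_p(|u_p|-u_px_p),$$

*with equality if $x_p$ is a non-decreasing function of $u_p$.*

[$\mathcal M3$] (Locality) *For coupling at most $D$, there is a rule that computes an estimate $u_p^{(r)}$ from the ball of radius $r$ around $p$, with $\|\mathbf u^{(r)}-\mathbf u\|^2\le D^2n/r$.*

[$\mathcal M4$] (Stability) *Add a matching of new edges with $|J_e|\le\eta$, and change each $h_p$ by at most $\eta$. The new margins satisfy $\|\mathbf u'-\mathbf u\|^2\le4\eta^2n$.*

For a template $T$, let $\rho_t(T)$ be the expected fraction of nodes with $|u_p|\le t$. Thus $\rho_0(T)$ is the loss of QPBO.

**The unlabeled set** A *lasso* is a walk that ends the first time it revisits a node. It is *frustrated* if the cycle it closes is frustrated. Returning along the edge just used does not close a frustrated cycle.

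**Theorem 1.** *(a) The probability that QPBO leaves $p$ unlabeled is at most*

$$\sum_L\ \prod_{e\in L}2\varphi|J_e|,$$

*where $L$ ranges over the frustrated lassos that start at $p$.*

*(b) Let the noise be uniform on $[-a,a]$, with $|\mu_p|+\sum_q|J_{pq}|\le a$ for all $p$. Let each node $p$ independently point to one neighbor $q$ with probability $|J_{pq}|/a$, and to nothing with the remaining probability. The unlabeled set has the same law as the set of nodes whose pointers lead into a frustrated cycle.*

The proof is in Appendix B. The pointer model resembles the live-edge description of threshold cascades [14].

## 3. Optimal Labeling Rates

### 3.1. Nested Probing: Attaining the Rate

An exact probe of $p$ would compute

$$\Phi(E,p)=\tfrac12\Big[\min_{x_p=-1}E-\min_{x_p=+1}E\Big],$$

whose sign is $x^*_p$. This probe can be expressed through probes of the neighbors $q_1,\dots,q_d$ of $p$.

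Let $E^i$ be the energy on $\mathcal V-\{p\}$ in which the edge $(p,q_i)$ is dropped, and $x_p$ is replaced by $+1$ on the edges to $q_1,\dots,q_{i-1}$ and by $-1$ on the edges to $q_{i+1},\dots,q_d$. Let $[s]_J$ be $s$ clipped to $[-|J|,|J|]$ and multiplied by $\operatorname{sign}J$.

**Proposition 2** ([9, 24])**.** $\ \Phi(E,p)=h_p+\sum_i[\Phi(E^i,q_i)]_{J_{pq_i}}$.

*Proof.* Change $x_p$ from $-1$ to $+1$ one edge at a time. Write $\Phi=\Phi(E^i,q_i)$ and $J=J_{pq_i}$. Step $i$ lowers the minimum over the other nodes by $|\Phi+J|-|\Phi-J|=2[\Phi]_J$. The unary term of $p$ falls by $2h_p$. □

**Algorithm** *Probing of depth $r$* computes the intervals

$$I_0(E,p)=\mathbb R,\qquad I_r(E,p)=h_p+\sum_i[I_{r-1}(E^i,q_i)]_{J_{pq_i}} .$$

If $0\notin I_r(E,p)$, it labels $p$ with the sign of the interval. Proposition 2 gives $\Phi(E,p)\in I_r(E,p)$, so every label is correct. For maximum degree $\Delta$ the running time is $\Delta^r\,\mathrm{poly}(n)$. This is polynomial on all graphs when $r$ is fixed.

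**Theorem 3.** *Let the coupling be at most $D$.*

*(a) For bell-shaped noise, probing of depth $r$ leaves each node unlabeled with probability at most $\delta_r$, where $\delta_0=1$ and $\delta_r=\psi(D\delta_{r-1})$. The numbers $\delta_r$ decrease to $\delta(D)$.*

*(b) For any noise with $2\varphi D<1$, probing of depth $O(\log n)$ finds and certifies $\mathbf x^*$ with probability at least $1-1/n$. The time is polynomial for bounded degree and quasi-polynomial in general.*

*Proof.* (a) We show by induction that $\Pr(s\in I_r(E,p))\le\delta_r$ for every real $s$, every template of coupling at most $D$ and every node.

Each $E^i$ comes from such a template, because its unary terms were shifted by deterministic amounts. The length of $[I]_J$ is $\int_{-|J|}^{|J|}\mathbf 1[s\in I]\,ds$. Hence the length $\ell$ of $I_r(E,p)$ satisfies $\mathbb E\ell\le2D\delta_{r-1}$.

Node $p$ is absent from every $E^i$, so the interval $I_r(E,p)-\xi_p$ is independent of $\xi_p$. Bell-shaped noise falls in a given interval of length $\ell$ with probability at most $\psi(\ell/2)$. By concavity,

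$$\Pr(s\in I_r(E,p))\le\mathbb E\,\psi(\ell/2)\le\psi(D\delta_{r-1}).$$

The map $\delta\mapsto\psi(D\delta)$ is continuous and non-decreasing, so its iterates from 1 decrease to its largest fixed point.

(b) Use the bound $\varphi\ell$ in place of $\psi(\ell/2)$. A node is then unlabeled with probability at most $(2\varphi D)^r$. Choose $r$ to make this at most $n^{-2}$. □

Roof duality does at least as well when frustrated cycles are long.

**Proposition 4.** *If no frustrated cycle has length at most $2r+1$, then QPBO labels every node that probing of depth $r$ labels.*

*Proof.* Suppose QPBO leaves $p$ unlabeled, and let $r\ge1$. Consider the ball of radius $r$ around $p$. The fundamental cycles of a breadth-first tree have length at most $2r+1$, so after flipping nodes the ball is submodular.

The vector $\mathbf x=\operatorname{sign}\mathbf u$ minimizes $R$ (Appendix A), and $x_p=0$. Inside the ball, round its zeros up to get $\mathbf x^+$ and down to get $\mathbf x^-$. The terms of $R$ in the ball satisfy $R(\mathbf x)=\frac12[R(\mathbf x^+)+R(\mathbf x^-)]$. Each rounding is optimal given its labels at distance $r$. Otherwise, averaging an improvement with the other rounding would improve $\mathbf x$, by convexity.

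Pin the nodes at distance $r$ to either set of labels by large unary terms. This gives two energies on the ball, one with $\Phi\ge0$ at $p$ and one with $\Phi\le0$. The interval $I_r(E,p)$ does not use unary terms at distance $r$, so it contains both values. Hence it contains $0$. □

### 3.2. Hardness: No Algorithm Does Better

**Definition 5.** *An $\eta$-perturbation of a template adds a matching of new edges with $|J_e|\le\eta$, and changes each $\mu_p$ by at most $\eta$.*

The next proposition, proved in Appendix C, turns nodes of small margin into nodes whose labels are hard to predict.

**Proposition 6.** *For all $\varepsilon,\eta>0$ there is $t_0>0$ with the following property. Let $B$ be a template without frustrated cycles, with $\rho=\rho_{t_0}(B)\ge\varepsilon$, and let $g$ be an integer. Let $\mathcal H$ consist of the $\eta$-perturbations of disjoint copies of $B$ that have no frustrated cycle shorter than $g$. Unless NP $\subseteq$ BPP:*

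*(a) no polynomial algorithm has loss at most $\rho-\varepsilon$ on every member of $\mathcal H$;*

*(b) no polynomial algorithm finds $\mathbf x^*$ with probability at least $2/3$ on every member of $\mathcal H$.*

**Theorem 7.** *Let the noise be bell-shaped and $D>D_c$. For all $\varepsilon>0$ and $g$ there is a constant $\Delta$ such that the following holds unless NP $\subseteq$ BPP. Consider the templates with coupling at most $D$, degree at most $\Delta$ and no frustrated cycle shorter than $g$. No polynomial algorithm has loss at most $\delta(D)-\varepsilon$ on all of them, and none finds $\mathbf x^*$ with probability at least $2/3$ on all of them.*

The proof, in Appendix D, takes $B$ to be a submodular clique. Together, theorems 3 and 7 show that $\delta(D)$ is the optimal loss for every $D\ne D_c$.

### 3.3. Optimality of Roof Duality

Restricting the degree or the edge strengths can change the optimal rate. The next theorem shows that roof duality attains the new rate, whatever its value, provided that frustrated cycles are long.

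The *double cover* $\tilde T$ of a template $T$ has two copies of each node, both with mean $\mu_p$. Each edge has two copies of the same strength. They join equal sheets if $J_e>0$ and opposite sheets if $J_e<0$. Flipping one sheet makes $\tilde T$ submodular and gives the graph built by QPBO. Here, however, the two copies of a node receive independent noise.

Let $\mathcal C$ be a nonempty class of templates of bounded coupling, closed under double covers and disjoint unions. An example is the class with degree at most 4 and $|J_e|\le1$. Let $\mathcal C_{\eta,g}$ consist of the $\eta$-perturbations of members of $\mathcal C$ that have no frustrated cycle shorter than $g$.

**Theorem 8.** *For every noise of bounded density there is a number $\delta_{\mathcal C}$ such that:*

*(a) for every $\varepsilon>0$ there are $\eta>0$ and $g$ for which QPBO has loss at most $\delta_{\mathcal C}+\varepsilon$ on every member of $\mathcal C_{\eta,g}$;*

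*(b) unless NP $\subseteq$ BPP, every polynomial algorithm has worst-case loss at least $\delta_{\mathcal C}$ on $\mathcal C_{\eta,g}$, for all $\eta>0$ and $g$.*

*Proof.* Define

$$\delta_{\mathcal C}=\inf_{t>0,\;g}\ \sup_{T\in\mathcal C_{0,g}}\rho_t(T).$$

(a) A member of $\mathcal C_{\eta,g}$ is a perturbation of some $T\in\mathcal C_{0,g}$. By [$\mathcal M1$] and [$\mathcal M4$], the loss of QPBO on it is at most $\rho_t(T)+4\eta^2/t^2$. Choose $t$ and $g$ near the infimum, and then choose $\eta$ small.

(b) Suppose an algorithm has loss at most $\delta_{\mathcal C}-4\varepsilon$ on $\mathcal C_{\eta,g}$. Take $t_0$ from proposition 6 and put $t=t_0/3$. Let $D$ bound the coupling, and choose $r$ with $2D^2/(rt^2)\le\varepsilon$. Choose $T\in\mathcal C_{0,2r+2}$ with $\rho_t(T)\ge\delta_{\mathcal C}-\varepsilon$.

Balls of radius $r$ in $T$ contain no frustrated cycle, so each lifts to two isomorphic balls in $\tilde T$. The estimate $u^{(r)}_p$ therefore has the same law at $p$ and at each copy of $p$. Apply [$\mathcal M3$] and Markov's inequality in both templates, comparing with the event $|u_p^{(r)}|\le2t$. This gives

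$$\rho_{t_0}(\tilde T)\ge\rho_t(T)-\frac{2D^2}{rt^2}\ge\delta_{\mathcal C}-2\varepsilon\ge\varepsilon .$$

Proposition 6 with $B=\tilde T$ now gives NP $\subseteq$ BPP. □

## 4. Examples

**Gaussian noise** For unit variance, $D_c=\sqrt{\pi/2}\approx1.253$. Solving (2) gives the following values.

| Coupling $D$ | $\le D_c$ | 1.266 | 1.306 | 1.465 | 1.731 | 2.095 |
|---|---|---|---|---|---|---|
| Optimal loss | 0 | 0.20 | 0.38 | 0.68 | 0.87 | 0.95 |

**Short frustrated cycles** Take disjoint frustrated triangles with $|J_e|=J$ and $\mu=0$, and noise uniform on $[-a,a]$ with $a>2J$. Here $\delta(D)=0$, but by theorem 1 the loss of QPBO is exactly $2(J/a)^3$. So the condition on cycles in proposition 4 cannot be dropped.

**Grids** On a 4-connected grid with $|J_e|=J$, $\mu=0$ and $a\ge4J$, a node on $k$ frustrated squares is unlabeled with probability $2k(J/a)^4+O((J/a)^5)$.

## 5. Conclusions and Future Work

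For bell-shaped noise we determined the fraction of a global minimum that can be computed in polynomial time, at every coupling other than $D_c$. We also showed that roof duality attains the optimal rate in the classes of theorem 8, so further gains there require short frustrated cycles.

Three questions remain open. Our hard instances are not planar grids, where the optimal rate may be better. We have not shown that the probing method of [5, 19] attains $\delta(D)$ when short frustrated cycles are present. Finally, below $D_c$ our exact algorithm is only quasi-polynomial when the degree is unbounded.

## Appendix A: Properties of margins

A feasible $\mathbf f$ minimizes the norm in (3) if and only if

$$f_e=|J_e|\operatorname{sign}(A\mathbf u)_e\quad\text{whenever }(A\mathbf u)_e\ne0 .\tag{4}$$

Substituting $\mathbf h=\mathbf u+A^{\mathsf T}\mathbf f$ gives

$$R(\mathbf x)+\|\mathbf u\|_1=\sum_e\big(|J_e||(A\mathbf x)_e|-f_e(A\mathbf x)_e\big)+\sum_p(|u_p|-u_px_p).\tag{5}$$

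Every term on the right is non-negative.

**[$\mathcal M1$]** Take $\mathbf x=\operatorname{sign}\mathbf u$, with $\operatorname{sign}0=0$. If $(A\mathbf x)_e\neq0$, then $(A\mathbf u)_e$ has the same sign. By (4), all terms on the right of (5) vanish. So $\mathbf x$ minimizes $R$, and every minimizer agrees with it wherever $u_p\ne0$.

**[$\mathcal M2$]** Here $A\mathbf 1=0$, so a common shift preserves (4). The edge terms of (5) vanish when $x_p$ is a non-decreasing function of $u_p$. Taking $x_p=1$ exactly when $u_p\ge0$ shows that some labeling makes (5) zero. The remaining claims follow.

**[$\mathcal M3$]** Minimize $F(\mathbf f)=\frac12\|\mathbf h-A^{\mathsf T}\mathbf f\|^2$ by projected gradient descent from $\mathbf f=0$, in the norm $\|\mathbf f\|_*^2=\sum_ef_e^2/|J_e|$. Cauchy–Schwarz gives $\|A^{\mathsf T}\mathbf f\|^2\le2D\|\mathbf f\|_*^2$, and feasible flows have $\|\mathbf f\|_*^2\le Dn/2$.

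Let $\mathbf u^{(j)}=\mathbf h-A^{\mathsf T}\mathbf f$ after $j$ steps. The next step adds $|J_e|(A\mathbf u^{(j)})_e/(2D)$ to $f_e$ and clips the result. Hence $u_p^{(r)}$ depends only on the ball of radius $r$. The standard rate [2] gives $F-\min F\le D^2n/(2r)$ after $r$ steps. Since $\mathbf u$ is the least-norm point of a convex set, $\frac12\|\mathbf u^{(r)}-\mathbf u\|^2\le F-\min F$.

**[$\mathcal M4$]** Freeze the optimal flow on the new edges. Then $\mathbf u'$ is the margin vector of the old graph, with each $h_p$ changed by at most $2\eta$. The map $\mathbf h\mapsto\mathbf u$ is the identity minus a projection onto a convex set, so it is non-expansive.

## Appendix B: proof of theorem 1

Among the optimal flows in (3), choose the lexicographically least. Let $F$ be the graph on $\mathcal V$ formed by the edges with $|f_e|<|J_e|$.

Call a connected graph a *frustrated unicycle* if it has exactly one cycle and that cycle is frustrated. For a connected graph with one cycle, the square matrix $A$ has determinant $\pm2$ if the cycle is frustrated and $0$ otherwise [25].

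The rows of $A$ indexed by $F$ are independent. Otherwise $\mathbf f$ could move in two opposite directions without changing $\mathbf u$. So each component of $F$ is a tree or a frustrated unicycle.

By (4), $u_p=\sigma_eu_q$ along the edges of $F$. This forces $\mathbf u=0$ on a frustrated unicycle. If $\mathbf u$ vanishes at a node of a tree component, it vanishes on the whole component. A signed sum of the $h_p$ over that component then equals one of finitely many constants, which has probability zero. Thus, almost surely, the unlabeled set $U$ consists of the nodes of the unicycles of $F$.

**Lemma 9.** *Let $F_0$ be a disjoint union of $c$ frustrated unicycles in the graph. Then*

$$\Pr(F_0\subseteq F)\le2^c\prod_{e\in F_0}2\varphi|J_e|,$$

*with equality under the hypotheses of theorem 1(b).*

*Proof.* Let $W$ be the node set of $F_0$. Consider the same problem (first the norm, then the lexicographic order) without the capacity constraints on $F_0$. By convexity, $F_0\subseteq F$ if and only if the solution of this relaxed problem has $|f_e|<|J_e|$ on $F_0$.

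The square matrix $A_0$ of $F_0$ is invertible. So the relaxed problem sets $\mathbf u=0$ on $W$ by taking

$$\mathbf f_{F_0}=(A_0^{\mathsf T})^{-1}(\mathbf h_W-\mathbf b),$$

where $\mathbf b$ is the contribution of the other edges to $A^{\mathsf T}\mathbf f$ on $W$. After this substitution, $\mathbf h_W$ enters each objective only as an additive constant. The other flows, and hence $\mathbf b$, depend only on $\mathbf h$ outside $W$.

Condition on those values. The event now says that $\mathbf h_W$ lies in a fixed parallelepiped of volume $2^c\prod_{e\in F_0}2|J_e|$. Since $F_0$ has $|W|$ edges, the bound follows.

Every point of the parallelepiped satisfies $|h_p|\le\sum_q|J_{pq}|$. Under the hypotheses of (b), the density of $\mathbf h_W$ equals $\varphi^{|W|}$ there. □

Fix a node set $S$. Almost surely, $S\subseteq U$ exactly when $F$ contains a disjoint union $F_0$ of frustrated unicycles that covers $S$, meets $S$ in every component and has all its leaves in $S$. This $F_0$ is unique, so

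$$\Pr(S\subseteq U)=\sum_{F_0}\Pr(F_0\subseteq F).$$

There are $2^c$ ways to orient $F_0$ so that each node has one outgoing edge. For $S=\{p\}$ these orientations are the frustrated lassos from $p$, which proves (a).

In (b) we have $2\varphi|J_e|=|J_e|/a$. The sum is then the probability that the pointers from all nodes of $S$ lead into frustrated cycles. These probabilities, over all $S$, determine the law of the set.

## Appendix C: proof of proposition 6

We encode an NP-hard question so that almost all nodes of small margin take the value of its answer. Below, $C$ denotes constants that depend only on $\varepsilon$ and $\varphi$.

**A Boolean problem** There are rational constants $0<c'<c<1$ for which the following is NP-hard [1, 18]. Given a bounded-degree graph $H$ on $k_0$ nodes, decide whether its independence number $\alpha$ is at least $(c+c')k_0$ (answer $b=1$) or at most $(c-c')k_0$ (answer $b=0$).

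Take a bounded-degree graph $X$ with edge expansion at least 1 and with $\ell$ nodes, where $40k_0/\varepsilon\le\ell\le Ck_0$ [13]. Identify $k_0$ of its nodes with those of $H$. On the $k=k_0+\ell$ variables $\mathbf s=(\mathbf a,\mathbf z)$ define

$$Q=\sum_{v\in H}\big(cz_v-a_v+2a_v(1-z_v)\big)+2\sum_{vw\in H}a_va_w+4\sum_{ij\in X}(z_i+z_j-2z_iz_j).$$

Each variable occurs in at most $d$ quadratic terms, for an absolute constant $d$. Let $Q^*$ be the minimum of $Q$ over $\{0,1\}^k$. We claim that

$$\sum_v|s_v-b|\le\frac{\varepsilon k}{40}+C\,(Q(\mathbf s)-Q^*)\qquad\text{for all }\mathbf s\in[0,1]^k.\tag{6}$$

First let $\mathbf s$ be Boolean. Suppose $\mathbf z$ has majority value $b'$ and $j$ other entries. Setting all of $\mathbf z$ to $b'$ lowers $Q$ by at least $4j-2j$. With $\mathbf z=\mathbf 0$ the minimum of $Q$ is $0$, and with $\mathbf z=\mathbf 1$ it is $ck_0-\alpha$. Hence

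$$Q(\mathbf s)-Q^*\ge j+c'k_0\,\mathbf 1[b'\ne b].$$

At most $k_0+j+\ell\,\mathbf 1[b'\ne b]$ variables differ from $b$, which gives (6). Since $Q$ is multilinear, independent random rounding extends (6) to $[0,1]^k$.

**Choosing a scale** We fix a small rational $\zeta>0$, depending on $\varepsilon$ and $\varphi$. We then fix a small rational $\lambda_0>0$, depending also on $\zeta$ and $\eta$. Put $\lambda_j=\lambda_0\zeta^{2j}$ for $1\le j\le\lceil1/\zeta\rceil$, and let $t_0$ be the least of the numbers $\zeta\lambda_j$. Note that $t_0$ does not depend on $B$.

The intervals $(\zeta\lambda_j,\lambda_j/\zeta]$ are disjoint. So for some $\lambda=\lambda_j$, the expected fraction of nodes of $B$ with $\zeta\lambda<|u_p|\le\lambda/\zeta$ is at most $\zeta$.

Flip nodes to make $B$ submodular, and use the flipped labels from now on. Define two labelings of $B$:

$$x^0_p=1\iff u_p>\zeta\lambda,\qquad x_p^1=1\iff u_p\ge-\zeta\lambda .$$

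By [$\mathcal M2$], each exceeds the minimum energy by at most $2\zeta\lambda$ per node. Their expected average labels differ by $2\rho_{\zeta\lambda}(B)\ge2\rho$. Choose rationals $m_0,m_1\in[-1,1]$ within $\zeta$ of these averages, with $m_1-m_0\ge2\rho$.

**The template** For each variable $v$ take a *block* of $N$ nodes, made of disjoint copies of $B$. Here $N$ is a large constant multiple of $d$, chosen last. There are $n=kN$ nodes in all. Let $E_0$ be the sum of the energies of the blocks, and let $\mathbf u$ denote its margins.

Let $\bar x_v$ be the average label in block $v$, and put

$$s_v(\mathbf x)=\frac{\bar x_v-m_0}{m_1-m_0}\in[-1/\varepsilon,1/\varepsilon].$$

On this range $Q$ is $C$-Lipschitz in the $\ell_1$ norm. We wish to add the energy

$$\lambda N\,Q(\mathbf s(\mathbf x))=\text{const}+\lambda N\sum_v\beta_v\bar x_v+\lambda N\sum_{vw}\beta_{vw}\bar x_v\bar x_w ,\qquad|\beta_v|,|\beta_{vw}|\le C.$$

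The linear part is a shift of the means. For the quadratic part, order each block uniformly at random and cut it into $d$ equal segments. For each term $vw$, match an unused segment of block $v$ to one of block $w$, position by position. Give each matched pair the energy $\lambda d\beta_{vw}x_px_q$.

Call the added energy $P(\mathbf x)$, including the constant. For fixed $\mathbf x$ its mean is $\lambda NQ(\mathbf s(\mathbf x))$. Its non-constant coefficients have size at most $C\lambda\le\eta$.

Finally, delete every new edge that lies on a cycle shorter than $g$. The resulting template belongs to $\mathcal H$. A search to depth $g$ from one end of a new edge reveals boundedly many other new edges. Each enters the copy of $B$ at the other end with probability $O(1/N)$. So for large $N$, at most $\zeta n$ edges are deleted in expectation.

**The matching acts like its mean** The oscillation of $P$ is at most $C\lambda n$. Hence $\mathbf x^*$ lies in the set

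$$\mathcal N=\{\mathbf x:E_0(\mathbf x)\le\min E_0+C\lambda n\},$$

which does not depend on the matching. We take this constant $C$ to be at least 2.

**Lemma 10.** $\ \mathbb E\ln|\mathcal N|\le C\sqrt\lambda\,n$.

*Proof.* Let $\tau=\lambda^{-1/2}$ and $Z=\sum_{\mathbf x}e^{-\tau(E_0(\mathbf x)-\min E_0)}$. Then $\ln|\mathcal N|\le C\tau\lambda n+\ln Z$.

The quantity $\ln Z$ is at most the entropy of the associated Gibbs distribution, and hence at most the sum of its marginal entropies. The log-odds of $x_p$ equal $2\tau(h_p+c_p)$, where $c_p$ does not depend on $h_p$. Binary entropy is an integrable function of the log-odds. Integrating over $h_p$ therefore bounds each expected marginal entropy by $C/\tau$. □

Consider $P(\mathbf x)$ before the deletions, for a fixed $\mathbf x$. A transposition in one ordering changes it by at most $C\lambda$. Exposing the orderings one position at a time and applying Azuma's inequality shows that $P(\mathbf x)$ is subgaussian about its mean, with variance parameter $C\lambda^2n$.

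By lemma 10, the expected largest deviation over $\mathcal N$ is at most $C\lambda n(\lambda^{1/4}+n^{-1/2})$. For small $\lambda_0$ and large $N$, and allowing for the deletions, we get

$$\mathbb E\max_{\mathbf x\in\mathcal N}\big|P(\mathbf x)-\lambda NQ(\mathbf s(\mathbf x))\big|\le C\zeta\lambda n .\tag{7}$$

**The optimum reveals the answer** Let $\mathbf s^\circ$ be a Boolean minimizer of $Q$. Let $\mathbf x^\circ$ use $\mathbf x^0$ or $\mathbf x^1$ in block $v$, according to $s_v^\circ$. Then $E_0(\mathbf x^\circ)\le\min E_0+2\zeta\lambda n$. So $\mathbf x^\circ\in\mathcal N$, and the optimality of $\mathbf x^*$ gives

$$P(\mathbf x^*)\le P(\mathbf x^\circ)+2\zeta\lambda n.$$

For large $N$, the block averages of $\mathbf x^0$ and $\mathbf x^1$ have expected distance at most $2\zeta$ from $m_0$ and $m_1$, by the law of large numbers. In particular $\mathbb E|s_v(\mathbf x^\circ)-s_v^\circ|\le C\zeta$. With (7), this yields

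$$\mathbb E\,Q(\mathbf s(\mathbf x^*))\le Q^*+C\zeta k .\tag{8}$$

Since $\mathbf x^*\in\mathcal N$, property [$\mathcal M2$] shows that at most $C\zeta n$ nodes with $|u_p|>\lambda/\zeta$ have $x_p^*\ne\operatorname{sign}u_p$. By the choice of $\lambda$, the inequalities $x_p^0\le x_p^*\le x_p^1$ therefore fail at no more than $C\zeta n$ nodes in expectation. So $\mathbf s(\mathbf x^*)$ has expected $\ell_1$ distance at most $C\zeta k$ from $[0,1]^k$.

Apply (6) to the nearest point of $[0,1]^k$ and use (8). For small $\zeta$,

$$\mathbb E\sum_v|s_v(\mathbf x^*)-b|\le\frac{\varepsilon k}{40}+C\zeta k\le\frac{\varepsilon k}{20}.$$

Write $m(\cdot)$ for the average over all $n$ nodes. Since $m_1-m_0\le2$,

$$\mathbb E\,|m(\mathbf x^*)-m_b|\le\varepsilon/10 .\tag{9}$$

**Case (a)** Suppose an algorithm has loss at most $\rho-\varepsilon$ on $\mathcal H$. By (9), its output satisfies $|\mathbb E\,m(\mathbf y)-m_b|\le\rho-0.9\varepsilon$. Since $m_1-m_0\ge2\rho$, the number $\mathbb E\,m(\mathbf y)$ lies on the same side of $(m_0+m_1)/2$ as $m_b$, at distance at least $0.9\varepsilon$. Averaging a constant number of runs, with fresh matchings and noise, determines $b$ with bounded error.

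**Case (b)** By (9) and $\rho\ge\varepsilon$, the value $m(\mathbf x^*)$ lies on the correct side with probability at least $9/10$. An algorithm that finds $\mathbf x^*$ with probability $2/3$ therefore gives $b$ with probability at least $2/3-1/10>1/2$.

In both cases NP $\subseteq$ BPP.

## Appendix D: proof of theorem 7

**Lemma 11.** *Let the noise be bell-shaped. Let $B_M$ be the clique on $M$ nodes with $J_e=D/M$ and $\mu=0$. Then $\liminf_{M\to\infty}\rho_t(B_M)\ge\delta(D)$ for every $t>0$.*

*Proof.* Add $t$ to every unary term. Among labelings with average $m$, the least energy per node is, up to a term independent of $m$,

$$c_M(m)-\tfrac12Dm^2-tm .$$

Here $c_M(m)$ is the least value of $\frac1M\sum_p(|\xi_p|-\xi_px_p)$. It is attained by starting from the labels $\operatorname{sign}\xi_p$ and flipping the nodes of the appropriate sign with smallest $|\xi_p|$. By the law of large numbers, the convex functions $c_M$ converge uniformly, almost surely, to

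$$c(m)=\int_0^{|m|}\psi^{-1}(v)\,dv .$$

The limit $c(m)-\frac12Dm^2-tm$ has no negative minimizer, because its first two terms are even. On $[0,\delta(D))$, concavity gives $\psi(Dm)\ge m$. The derivative $\psi^{-1}(m)-Dm-t$ is thus negative there, and every minimizer is at least $\delta(D)$.

By [$\mathcal M1$] and [$\mathcal M2$], each node whose original margin is below $-t$ has label $-1$ in the shifted optimum. The fraction of such nodes is therefore at most $(1-\delta(D))/2+o(1)$. By symmetry, the same holds for margins above $t$. Taking expectations proves the lemma. □

To prove the theorem we may assume $\varepsilon<\delta(D)$. Since $D>D_c$, concavity gives $\psi(Dm)>m$ for $0<m<\delta(D)$. For $m=\delta(D)-\varepsilon/4$, this strict inequality persists at some rational $D'<D$. Hence $\delta(D')\ge\delta(D)-\varepsilon/4$.

Take $t_0$ from proposition 6 with parameters $\varepsilon/2$ and $\eta=D-D'$. Lemma 11 gives a clique $B_M$ of coupling at most $D'$ with

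$$\rho_{t_0}(B_M)\ge\delta(D)-\varepsilon/2\ge\varepsilon/2.$$

The corresponding family $\mathcal H$ has coupling at most $D$ and degree at most $\Delta=M$. Proposition 6 gives both claims.
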